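# Thompson Sampling with Graph Feedback: Tight Regret for Every Distribution of the Optimal Arm

Claude

*Autonomous unpublished manuscript*

## Abstract

Known Bayesian regret bounds for Thompson sampling with graph feedback multiply a graph parameter by the entropy of the optimal arm. This product can overestimate the regret by a polynomial factor, and we determine what should replace it. Let $p$ be the prior distribution of the optimal arm. For unknown and changing graphs with independence number at most $k$, where $k\ge2$, we give a closed-form bound for Thompson sampling that is optimal among all policies, up to a universal constant, for every $k$ and every $p$. For a fixed graph $G$ on $K$ arms we identify a finer quantity $\Phi_G(p)$. Thompson sampling has regret $O((1+\Phi_G(p))\sqrt T(\log\log K)^2)$. A variant that also samples from an earlier posterior has worst-case regret of exact order $\Phi_G(p)\sqrt T$ at long horizons, for every $G$ and every $p$. Neither policy needs to know the graph.

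## 1 Introduction

The difficulty of a sequential decision problem depends on what the agent observes and on what it knows at the start. Graph feedback models the observations: playing an arm reveals its outcome and those of its neighbours. The empty graph gives the bandit problem, and the complete graph gives full information. Initial knowledge is modelled by a prior, and in particular by the distribution $p$ that the prior induces on the optimal arm.

Thompson sampling uses both without any tuning. Tossou, Dimitrakakis and Dubhashi (2017) showed that its graph version, TS-N, has Bayesian regret at most

$$\sqrt{\tfrac12\,\chi(\overline G)\,\mathbb H(p)\,T},\tag{1.1}$$

where $\chi(\overline G)$ is the clique cover number and $\mathbb H$ is Shannon entropy. Liu, Zheng and Shroff (2018) replaced $\chi(\overline G)$ by the independence number.

Bounds of this form lose in two ways. Entropy is not the right measure of prior uncertainty, even when only the independence number is known. A product also ignores where in the graph the prior mass lies. Each loss can be polynomial in the number of arms.

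We remove the first loss for TS-N, up to a universal constant. We remove the second up to a doubly logarithmic factor for TS-N, and up to a universal constant for a simple variant.

## 2 Setting

### 2.1 The stochastic bandit model

There are $K\ge2$ arms, and a parameter $\theta$ is drawn from a known prior. Given $\theta$, the outcome vectors $(Y_{t,i})_{i\le K}$ are i.i.d. over rounds, with arbitrary dependence between arms. The reward $R_{t,i}=R(Y_{t,i})\in[0,1]$ has mean $\mu_i=\mu_i(\theta)$. Let $A^*=A^*(\theta)$ be an arm of largest mean. A policy $\pi$ that plays $A_1,A_2,\dots$ has Bayesian regret

$$\mathcal L_T^\pi=\mathbb E\sum_{t=1}^T(\mu_{A^*}-\mu_{A_t}).$$

We write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the history before round $t$. The posterior $p_t(i)=\mathbb P_t(A^*=i)$ is a martingale, and we call $p=p_1$ the *marginal* of the prior. The symbols $\lesssim$ and $\gtrsim$ hide only universal constants. We put $\operatorname{ll}(x)=\ln\ln(x+15)$.

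### 2.2 The graph feedback model

The arms are the vertices of an undirected graph $G$. Let $N_i$ consist of $i$ and its neighbours. Playing $i$ reveals $Y_{t,j}$ for every $j\in N_i$. We denote the independence number by $\alpha(G)$ and the chromatic number by $\chi(G)$, so $\alpha(G)\le\chi(\overline G)$. For a vector $u\ge0$ we write $u(S)=\sum_{i\in S}u_i$, and $e_a$ is the unit vector of arm $a$. Arms of zero mass are omitted from all sums.

**Definition 2.1 (Rank functional).** Number the arms so that the coordinates of $p$ are nonincreasing. For an integer $2\le k\le K$, let

$$\Psi_k(p)=\sum_{i=2}^k\sqrt{p(i)}+\sqrt{k\sum_{i>k}p(i)\ln\frac{ei}{k}}.$$

**Definition 2.2 (Graph functional).** For a vector $u\ge0$ and a distribution $q$, let

$$s_i(u)=\sqrt{\frac{\ln(e\,u(N_i)/u_i)}{u(N_i)}},\qquad \phi_G(q)=\sum_{i:\,q_i\le1/2}q_i\,s_i(q).$$

Then $\Phi_G$ is the least concave majorant of $\phi_G$. That is, $\Phi_G(p)=\sup\sum_\ell\lambda_\ell\phi_G(q^\ell)$ over all finite convex combinations $p=\sum_\ell\lambda_\ell q^\ell$ of distributions.

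## 3 Related work and our contribution

Graph feedback was introduced by Mannor and Shamir (2011). The bound (1.1) rests on the information ratio of Russo and Van Roy (2016). The best prior-dependent bound we know for TS-N on undirected graphs is $\sqrt{\frac12\mathbb H(p)\sum_t\alpha(G_t)}$, due to Liu, Zheng and Shroff (2018). Bubeck and Sellke (2020) studied non-stationary rewards using coordinatewise entropies, and Lykouris, Tardos and Wali (2020) proved gap-dependent bounds.

Without a prior, Eldowa et al. (2023) obtained regret $O(\sqrt{\alpha T\ln(eK/\alpha)})$ by tuning the exponent of a Tsallis entropy. Chen, He and Zhang (2023) obtained $O(\sqrt{T\sum_c\ln(em_c)})$ for a cover by cliques of sizes $m_c$, and showed that this is tight for disjoint cliques. Lattimore and Szepesvári (2019) analysed Thompson sampling for bandits with a square-root potential. Our Proposition 4.1 adapts their argument. Its tuning follows Eldowa et al., with a separate exponent for each arm.

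Lattimore (2015) determined which arm-dependent regret guarantees are achievable on the empty graph. Our rate on that graph is the Bayesian counterpart of his theorem, and Section 5.2 uses his family of instances. Shufaro et al. (2024) gave an entropy-dependent lower bound for bandits, under an additional assumption and with a gap of $\sqrt{\ln K}$.

**Contributions.** Our upper bounds hold at every horizon. Our lower bounds hold at all sufficiently large horizons.

1. TS-N has regret at most $5\Psi_k(p)\sqrt T$ when the average independence number is at most $k$. For every $k$ and $p$ this is optimal up to a constant, even on a known graph with clique cover number $k$ (Theorems 4.2 and 5.5).
2. On every fixed graph, TS-N has regret $O((1+\Phi_G(p))\operatorname{ll}(K)^2\sqrt T)$. On some prior with marginal $p$ its regret is $\Omega(\Phi_G(p)\sqrt T)$ (Theorems 4.3 and 5.1).
3. We introduce Thompson sampling with replay, TS-R. Its worst-case regret is $\Theta(\Phi_G(p)\sqrt T)$ for every $G$ and $p$ (Theorems 4.4 and 5.1).
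4. No policy improves on this worst case by more than a factor $O(\sqrt{\operatorname{ll}(\min\{\alpha(G),\chi(G)\})})$ (Theorem 5.6).

## 4 Algorithms and analysis

### 4.1 The TS-N policy

In round $t$, TS-N draws a parameter from the posterior and plays its optimal arm, so that $A_t\sim p_t$. It then conditions the posterior on all the outcomes it has seen.

### 4.2 The TS-R policy

Under TS-N, an arm is observed less often once its neighbours have been ruled out. TS-R limits this effect by continuing to sample from an earlier posterior. Let $I_m=\{2^m,\dots,2^{m+1}-1\}$ be the $m$-th epoch.

> **Algorithm 1: TS-R**
>
> 1. For each $m\ge1$, draw $U_m$ uniformly from $I_{m-1}$, independently.
> 2. In round 1, play $A_1\sim p$.
> 3. In round $t\in I_m$ with $m\ge1$, play $A_t\sim\frac12(p_t+p_{U_m})$.
> 4. After each round, condition the posterior on the observed outcomes.

### 4.3 Analysis of the TS-N policy

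We use three elementary facts.

- **(F1)** The function $w\ln(e/w)$ is increasing and concave on $(0,1]$. Hence, for fixed $u_i$, the value $s_i(u)$ decreases as $u(N_i)$ grows. For a distribution $q$ this gives $\sqrt{\ln(e/q_i)}\le s_i(q)\le q_i^{-1/2}$.
- **(F2)** For each $w\in(0,1]$, some $\gamma\in(0,\frac12]$ satisfies $w^{-\gamma}/\gamma\le e\ln(e/w)$. With $y=\ln(1/w)$, take $\gamma=1/y$ if $y\ge2$. Otherwise take $\gamma=\frac12$ and use $2e^{y/2}\le e(1+y)$.
- **(F3)** For $u\ge0$ we have $\sum_iu_i/u(N_i)\le\alpha(G)$ (Mannor and Shamir 2011, Lemma 3).

Let $c_t(i)=\operatorname{Cov}_t(\mathbf 1\{A^*=i\},\mu_i)$. Under any policy, a draw from $p_t$ has expected regret

$$r_t:=\mathbb E[\mu_{A^*}-\langle p_t,\mu\rangle]=\mathbb E\sum_ic_t(i).\tag{4.1}$$

We bound these covariances one arm at a time.

**Proposition 4.1.** *Fix a policy, an arm $i$, an event $E$ determined by $\theta$, and $\gamma\in(0,\frac12]$. Let $x_t=\mathbb P_t(E)$ and $c_t=\operatorname{Cov}_t(\mathbf 1_E,\mu_i)$. Let $\rho_t$ be the conditional probability of observing $i$ in round $t$. For every stopping time $\tau$, on $\{\tau<\infty\}$,*

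$$\mathbb E_\tau\sum_{t\ge\tau}\frac{\rho_tc_t^2}{x_t^{1+\gamma}}\le\frac{x_\tau^{1-\gamma}-x_\tau}{\gamma}.\tag{4.2}$$

*Consequently, for any set $I$ of rounds from $\tau$ onwards, which may be random,*

$$\Big(\mathbb E_\tau\sum_{t\in I}|c_t|\Big)^2\le\frac{x_\tau^{1-\gamma}-x_\tau}{\gamma}\;\mathbb E_\tau\sum_{t\in I}\frac{x_t^{1+\gamma}}{\rho_t}.\tag{4.3}$$

*Proof.* Rounds with $x_t=0$ contribute nothing. Otherwise let $z=\mathbb P_t(E\mid R_{t,i})/x_t$, which has conditional mean 1. Since $\mathbb E_t(\sqrt z+1)^2\le4$,

$$\frac{|c_t|}{x_t}=\big|\mathbb E_t[(z-1)(R_{t,i}-\tfrac12)]\big|\le\tfrac12\mathbb E_t|z-1|\le\sqrt{\mathbb E_t(\sqrt z-1)^2}.$$

The AM–GM inequality gives $z^{1-\gamma}\le(1-2\gamma)z+2\gamma\sqrt z$. Therefore

$$\mathbb E_tz^{1-\gamma}\le1-\gamma\,\mathbb E_t(\sqrt z-1)^2\le1-\gamma c_t^2/x_t^2.$$

Given the history, $A_t$ is independent of $\theta$ and the current outcomes. Suppose we retain from round $t$ only whether $i$ was observed and, if so, its reward. By Jensen's inequality this can only increase the expectation of a concave function of the posterior. Hence

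$$\mathbb E_tx_{t+1}^{1-\gamma}\le x_t^{1-\gamma}\big(1-\rho_t+\rho_t\mathbb E_tz^{1-\gamma}\big)\le x_t^{1-\gamma}-\gamma\frac{\rho_tc_t^2}{x_t^{1+\gamma}}.$$

Summing from round $s$ and using $\mathbb E_sx_t^{1-\gamma}\ge x_s$ proves (4.2) on each event $\{\tau=s\}$. Cauchy–Schwarz gives (4.3). ∎

Unless stated otherwise, we take $E=\{A^*=i\}$. For TS-N the observation probability is $\rho_t(i)=p_t(N_i)$, and we write $w_t(i)=p_t(i)/\rho_t(i)\le1$.

**Theorem 4.2.** *Let the graphs $G_1,\dots,G_T$ be fixed in advance. Suppose $\frac1T\sum_t\alpha(G_t)\le k$ for an integer $2\le k\le K$. For every prior with marginal $p$,*

$$\mathcal L_T^{\text{TS-N}}\le5\,\Psi_k(p)\sqrt T.$$

*Proof.* Let $W_i=\frac1T\sum_t\mathbb Ew_t(i)$. By (F3), $\sum_iW_i\le k$. Hölder's inequality, $w_t(i)\le1$ and $\mathbb Ep_t(i)=p(i)$ give

$$\frac1T\sum_t\mathbb E[w_t(i)p_t(i)^\gamma]\le W_i^{1-\gamma}p(i)^\gamma.$$

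By (4.3) and (F2), the contribution of arm $i$ to $\sum_tr_t$ is at most $\sqrt{eTp(i)W_i\ln(e/W_i)}$.

For $i\le k$ we use $W_i\ln(e/W_i)\le1$. For $i>k$, considering whether $W_i\ge k^2/i^2$ and using (F1) gives

$$W_i\ln(e/W_i)\le2(W_i+k^2/i^2)\ln(ei/k).$$

Since $\sum_{i>k}(W_i+k^2/i^2)\le2k$, Cauchy–Schwarz yields

$$\sum_{i\ge2}\sqrt{p(i)W_i\ln(e/W_i)}\le2\Psi_k(p).\tag{4.4}$$

For arm 1, put $x=p(1)$ and use (4.3) with $\gamma=\frac12$. Its contribution is at most

$$\sqrt{2Tx(1-\sqrt x)}\le\sqrt{T(1-x)}\le\Psi_k(p)\sqrt T.$$

Finally, $1+2\sqrt e<5$. ∎

**Remark 4.1 (Comparison with earlier bounds).** Cauchy–Schwarz gives $\Psi_k(p)^2\le2k\sum_{i\ge2}p(i)\max\{1,\ln(ei/k)\}$. Since $p(i)\le1/i$,

$$\Psi_k(p)^2\le\min\{5k\,\mathbb H(p),\ 2k\ln(eK/k)\}.$$

Up to constants, Theorem 4.2 therefore contains (1.1), its independence-number version, and the rate of Eldowa et al. The gain can be polynomial. If $p(i)\propto i^{-3/2}$ and $K=k^2$, then $\Psi_k(p)$ has order $k^{1/4}$. Both $\sqrt{k\mathbb H(p)}$ and the bandit rate $\sum_i\sqrt{p(i)}$ have order $k^{1/2}$.

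The next theorem takes account of where the prior mass lies in the graph.

**Theorem 4.3.** *For every fixed graph $G$ and every prior with marginal $p$,*

$$\mathcal L_T^{\text{TS-N}}\lesssim(1+\Phi_G(p))\operatorname{ll}(K)^2\sqrt T.$$

*Proof.* We consider only arms in the support of $p$. Put $B=1+\Phi_G(p)$.

*Step 1: a linear majorant.* The concave function $1+\Phi_G$ has a supporting linear function $\langle\cdot,b\rangle$ at $p$. Thus $\langle p,b\rangle=B$ and $b_i\ge1$ for all $i$. By (F1), the term omitted from $\phi_G$ is at most 1, so $\langle q,b\rangle\ge\sum_iq_is_i(q)$ for all distributions $q$. Rescaling gives

$$\langle u,b\rangle\ge\sum_iu_is_i(u)\qquad\text{whenever }\textstyle\sum_iu_i\ge1.\tag{4.5}$$

We draw two consequences. First, suppose $I\cup\{a\}$ is independent and $a\notin I$. Taking $u=e_a+\sum_{i\in I}e_i/(4b_i^2)$ gives

$$\sum_{i\in I}1/b_i\le4b_a.\tag{4.6}$$

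Second, let $q$ be a distribution. Let $S$ be a set of arms with $b_i^2q(N_i)\le z$ and $\ln(eq(N_i)/q_i)\ge L$. Then

$$X:=\sum_{i\in S}q_ib_i\le\frac{4z}{L}\langle q,b\rangle.\tag{4.7}$$

This is trivial if $\lambda:=L/(4z)\le1$. Otherwise, obtain $u$ from $q$ by multiplying the coordinates in $S$ by $\lambda$. Since $u(N_i)\le\lambda q(N_i)$, (F1) gives $s_i(u)\ge2b_i$ on $S$. So (4.5) yields $\langle q,b\rangle+\lambda X\ge2\lambda X$, which is (4.7).

*Step 2: the optimal arm is seldom poorly observed.* Fix $z>0$. Let $\sigma_i$ be the first round $t\le T$ with $b_i^2\rho_t(i)\le z$, or $\infty$ if there is none. We claim that

$$m(z):=\sum_{i:\,b_i\le K}b_i\,\mathbb P(A^*=i,\ \sigma_i<\infty)\lesssim B\min\{1,z\ln K\}.\tag{4.8}$$

Clearly $m(z)\le B$, so assume $z\le\frac14$. Let $\xi_i=p_{\sigma_i}(i)\mathbf 1\{\sigma_i<\infty\}$. Its mean is the probability in (4.8).

Fix a class $C=\{i:\beta\le b_i<2\beta\}$. After the run, mark each $i\in C$ independently with probability $\beta^2\xi_i/(4z)\le\frac14$. Keep a marked arm $i$ if $A^*\notin N_i$ and no other marked $j\in N_i$ has $\sigma_j\ge\sigma_i$. The kept arms, together with $A^*$, form an independent set.

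On $\{\sigma_i<\infty\}$ we have

$$\mathbb E_{\sigma_i}[\xi_j\mathbf 1\{\sigma_j\ge\sigma_i\}]=\mathbb P_{\sigma_i}(A^*=j,\ \sigma_i\le\sigma_j<\infty)\le p_{\sigma_i}(j).$$

Given the history at $\sigma_i$, the expected number of marked neighbours that block $i$ is therefore at most $\beta^2\rho_{\sigma_i}(i)/(4z)\le\frac14$. Also $\mathbb P_{\sigma_i}(A^*\in N_i)\le z\le\frac14$. Hence $i$ is kept with probability at least $\beta^2\mathbb E\xi_i/(8z)$.

Apply (4.6) with $a=A^*$ and take expectations. Since $\mathbb Eb_{A^*}=B$, we get $\sum_{i\in C}b_i\mathbb E\xi_i\le128zB$. Summing over the $O(\ln K)$ dyadic classes proves (4.8).

*Step 3: summing over scales.* For $z\in\{2^h:h\in\mathbb Z\}$ and an integer $r\ge0$, let the *cell* $(z,r)$ be the random set of pairs $(t,i)$ with $t\le T$, $b_i\le K$ and

$$z/2<b_i^2\rho_t(i)\le z,\qquad 2^r\le\ln(e/w_t(i))<2^{r+1}.$$

Within a cell, the values $p_t(i)$ of a given arm differ by a factor of at most $2e^{2^r}$. For $\gamma=2^{-r-1}$, their $\gamma$-th powers differ by a factor of at most $\sqrt{2e}$. Let $\tau_i\ge\sigma_i$ be the first round of arm $i$ in the cell. By (4.2),

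$$\mathbb E\sum_{t:(t,i)\in\text{cell}}\frac{c_t(i)^2}{p_t(i)}\lesssim\frac{b_i^22^r}{z}\,\mathbb E[p_{\tau_i}(i)\mathbf 1\{\tau_i<\infty\}]\le\frac{b_i^22^r}{z}\,\mathbb P(A^*=i,\ \sigma_i<\infty).$$

Together with (4.7) and $\mathbb E\langle p_t,b\rangle=B$, this gives

$$\mathbb E\sum_{\text{cell}}\frac{c_t(i)^2}{b_ip_t(i)}\lesssim\frac{2^rm(z)}{z},\qquad \mathbb E\sum_{\text{cell}}b_ip_t(i)\le TB\min\Big\{1,\frac{4z}{2^r}\Big\}.$$

By Cauchy–Schwarz and (4.8),

$$\mathbb E\sum_{\text{cell}}|c_t(i)|\lesssim B\sqrt T\min\big\{1,\sqrt{z\ln K},\sqrt{2^r/z}\big\}.$$

The sum over $z$ is $O(B\sqrt T(r+\operatorname{ll}(K)))$. Pairs with $b_i\le K$ and $w_t(i)>1/K$ lie in cells with $2^r\le\ln(eK)$. They therefore contribute $O(B\sqrt T\operatorname{ll}(K)^2)$.

For the remaining pairs, use (4.3) with $\gamma=\frac12$. Those with $w_t(i)\le1/K$ contribute at most $\sum_i\sqrt{2Tp(i)/K}\le\sqrt{2T}$. Arms with $b_i>K$ contribute at most $\sum_{b_i>K}\sqrt{2Tp(i)}\le\sqrt{2TB}$, by Cauchy–Schwarz. ∎

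**Remark 4.2 (Stars).** Let $G$ be a star, and let $p$ spread mass $K^{-1/2}$ evenly over the leaves. Then $\Psi_{K-1}(p)$ has order $K^{1/4}$, and the entropy bounds are larger still. If $q$ gives mass $y$ to the leaves, considering whether $y\ge\frac12$ shows that

$$\phi_G(q)\le2y\sqrt K+y\sqrt{2\ln(eK/y)}.$$

The right side is concave in $y$, so $\Phi_G(p)=O(1)$. Theorem 4.3 thus replaces $K^{1/4}$ by $\operatorname{ll}(K)^2$.

### 4.4 Analysis of the TS-R policy

Replay removes both the additive constant and the doubly logarithmic factor.

**Theorem 4.4.** *For every fixed graph $G$ and every prior with marginal $p$,*

$$\mathcal L_T^{\text{TS-R}}\le24\,\Phi_G(p)\sqrt T.$$

*Proof.* Let $F_m=\sum_{t\in I_m}r_t$ and $C_0=\sqrt{2e}+2\sqrt e$. We first show that

$$F_m\le C_02^{m/2}\Phi_G(p).\tag{4.9}$$

For $m=0$, we have $r_1\le\sum_ip(i)(1-p(i))\le2\sum_{i:\,p(i)\le1/2}p(i)\le2\phi_G(p)$.

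For $m\ge1$, condition on all the replay times. Write $\tau=U_m$, $q=p_\tau$ and $n=2^m$. Throughout $I_m$, arm $i$ is observed with probability

$$\rho_t(i)\ge\tfrac12\big(p_t(i)+q(N_i)\big)\ge\tfrac12\,p_t(i)^\gamma q(N_i)^{1-\gamma}.$$

Apply (4.3), with $\gamma$ chosen by (F2) for $w=q_i/q(N_i)$. Since $\mathbb E_\tau p_t(i)=q_i$,

$$\mathbb E_\tau\sum_{t\in I_m}|c_t(i)|\le\sqrt{2nq_iw^{1-\gamma}/\gamma}\le\sqrt{2en}\;q_is_i(q).$$

The arms with $q_i\le\frac12$ thus contribute at most $\sqrt{2en}\,\phi_G(q)$.

If some arm has $q_i=1-\varepsilon>\frac12$, use $E=\{A^*\ne i\}$ instead. This changes only the sign of the covariance. Now $\rho_t(i)\ge\frac14$, so (4.3) and (F2) bound the contribution of this arm by $2\varepsilon\sqrt{en\ln(e/\varepsilon)}$. Every other arm has mass at most $\varepsilon$, so (F1) gives $\varepsilon\sqrt{\ln(e/\varepsilon)}\le\phi_G(q)$.

The total is at most $C_0\sqrt n\,\phi_G(q)$. Since $\mathbb Eq=p$, we have $\mathbb E\phi_G(q)\le\Phi_G(p)$, which proves (4.9).

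It remains to pay for the replayed draws. The time $U_m$ is independent of $\theta$ and of the run before epoch $m$. A draw from $p_{U_m}$ therefore has expected regret $F_{m-1}/2^{m-1}$, and epoch $m\ge1$ has expected regret $\frac12F_m+F_{m-1}$. Regret is nonnegative in every round, so we may complete the last epoch. This gives

$$\mathcal L_T^{\text{TS-R}}\le C_0\Phi_G(p)\Big(\frac12+\frac1{\sqrt2}\Big)\sum_{m\le\log_2T}2^{m/2}\le24\,\Phi_G(p)\sqrt T.\qquad∎$$

**Remark 4.3.** With $w_i=q_i/q(N_i)$ we have $q_is_i(q)=\sqrt{q_iw_i\ln(e/w_i)}$, and arm 1 contributes at most $\sqrt{1-q_1}$ to $\phi_G(q)$. Concavity and (4.4) then give $\Phi_G(p)\le3\Psi_k(p)$ whenever $\alpha(G)\le k$. The $w_i$ also sum to at most 1 on each clique. Hence $\Phi_G(p)^2\le\sum_c\ln(em_c)$ for any clique cover with sizes $m_c$, which recovers the rate of Chen, He and Zhang.

## 5 Lower bounds

### 5.1 Thompson sampling

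**Theorem 5.1.** *Fix $G$ and $p$. For all sufficiently large $T$, there is a prior with marginal $p$ on which both TS-N and TS-R have regret $\gtrsim\Phi_G(p)\sqrt T$.*

*Proof.* Choose $p=\sum_\ell\lambda_\ell q^\ell$ with $\sum_\ell\lambda_\ell\phi_G(q^\ell)\ge\frac12\Phi_G(p)$. The parameter consists of a label $\ell\sim\lambda$, an arm $A^*\sim q:=q^\ell$, and a fair coin. Every outcome displays the label along with the reward.

Rewards are independent Bernoulli variables. All means are $\frac12$, except that on heads the arm $A^*=i$ has mean $\frac12+\Delta_i$, where $\Delta_i=s_i(q)/\sqrt{320T}$.

Let $\Lambda_t(j)$ be the likelihood ratio of mean $\frac12+\Delta_j$ against mean $\frac12$, for the rewards of $j$ observed before round $t$. For $t\ge2$,

$$p_t(j)=\frac{q_j(1+\Lambda_t(j))}{1+\sum_lq_l\Lambda_t(l)}.$$

Condition on the label, on heads, and on $A^*=i$ with $q_i\le\frac12$. Put $Q=q(N_i)$. Let $\tau$ be the first round with $\sum_{j\in N_i}q_j\Lambda_t(j)>15Q$. For $2\le t<\tau$,

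$$p_t(N_i)\le16Q,\qquad 1-p_t(i)\ge\frac{1-q_i}{1+q_i\Lambda_t(i)}\ge\frac1{32}.$$

In rounds $4\le t<\tau$, both policies sample from mixtures of such posteriors. Each of the following events has probability at least $\frac34$.

- We have $\sum_{j\in N_i\setminus\{i\}}q_j\Lambda_t(j)\le4Q$ for all $t$. This sum is a nonnegative martingale with initial value at most $Q$.
- The likelihood ratio of arm $i$ stays at most $4eQ/q_i$ during its first $80QT$ observations. It is a submartingale with mean at most $(1+4\Delta_i^2)^{80QT}\le eQ/q_i$, so Doob's inequality applies.
- Arm $i$ is observed at most $80QT$ times in the rounds $t\le T$ before $\tau$. The expected number is at most $3+16QT\le20QT$ for large $T$.

Since $4+4e<15$, these events together force $\tau>T$. Hence $\mathbb P(\tau>T)\ge\frac14$, and the conditional regret is at least $\Delta_i(T-3)/128$. Averaging with weights $\lambda_\ell q_i^\ell/2$ proves the claim. ∎

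### 5.2 Arbitrary policies

We now allow the policy to know the graph, the prior and the horizon. An *instance* has independent Bernoulli rewards and a unique optimal arm.

For $u\ge0$, consider finitely supported measures on instances that give mass at most $u_i$ to the instances with optimal arm $i$. Let $V_T(u)$ be the supremum, over these measures, of the least integrated regret of any policy. Put

$$v(u)=\liminf_{T\to\infty}V_T(u)/\sqrt T.$$

The function $v$ is monotone and positively homogeneous. It is also superadditive, because a policy for a sum of two measures is a policy for each of them. In particular $v$ is concave, and for every distribution $q$,

$$v(q)\ge\tfrac12\sum_aq_a\,v(e_a+q).\tag{5.1}$$

Adding instances cannot reduce the integrated regret. A lower bound on $v(p)$ therefore gives, for all large $T$, a hard prior with marginal exactly $p$.

Fix an arm $a$, a set $S$ not containing $a$, and gaps $\Delta_i\in(0,\frac14]$ for $i\in S$. In the *base instance*, arm $a$ has mean $\frac12$, each $i\in S$ has mean $\frac12-\Delta_i$, and all other arms have mean 0. *Alternative $i$* raises the mean of $i$ to $\frac12+\Delta_i$. Write $\mathcal R_0$ and $\mathcal R_i$ for the regrets of a policy on these instances, and $\mathbb E^0$ for expectation under the base instance. Let $n_i$ count the plays of $i$, and let $o_i=\sum_{j\in N_i}n_j$ count its observations. We generate the successive observations of each arm from a separate i.i.d. list.

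**Lemma 5.2.** *Suppose integers $m_i\ge0$ and numbers $B_i$ satisfy $32m_i\Delta_i^2\le\ln B_i$. Under the base instance there are independent variables $Z_i\in[0,B_i]$, with means in $[\frac34,1]$, such that every policy satisfies*

$$\mathcal R_i\ge\Delta_i\,\mathbb E^0[Z_i(T-n_i)\mathbf 1\{o_i\le m_i\}].$$

*Proof.* Let $\Lambda_i$ be the likelihood ratio of alternative $i$ against the base instance on the first $m_i$ entries of list $i$. Put $Z_i=\min\{\Lambda_i,B_i\}$. We have $\mathbb E^0\Lambda_i=1$ and

$$\mathbb E^0\Lambda_i^2=\Big(1+\frac{16\Delta_i^2}{1-4\Delta_i^2}\Big)^{m_i}\le B_i.$$

Since $(\Lambda_i-B_i)_+\le\Lambda_i^2/(4B_i)$, it follows that $\mathbb E^0Z_i\ge\frac34$.

Under alternative $i$, each play of another arm costs at least $\Delta_i$. The variable $(T-n_i)\mathbf 1\{o_i\le m_i\}$ does not depend on later entries of list $i$. Changing measure and using $\Lambda_i\ge Z_i$ gives the inequality. ∎

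**Lemma 5.3.** *For every distribution $q$ and arm $a$, we have $v(e_a+q)\gtrsim\sum_{i\ne a}q_i\sqrt{\ln(e/q_i)}$.*

*Proof.* Let $S=\{i\ne a:q_i>0\}$. Take $m_i=T$, $B_i=e/q_i$ and $\Delta_i^2=\ln B_i/(32T)$. We have $\mathcal R_0\ge\sum_{i\in S}\Delta_i\mathbb E^0n_i$ and $q_iZ_i\le e$. Lemma 5.2 then gives $e\mathcal R_0+\sum_{i\in S}q_i\mathcal R_i\ge\frac34T\sum_{i\in S}q_i\Delta_i$. ∎

The next lemma gives more for arms that cannot be observed from $a$.

**Lemma 5.4.** *Let $u\ge0$ have support $S$ disjoint from $N_a$. For $i\in S$ let $M_i\ge8u(N_i)$, and put $D_i=M_i/u_i\ge8$. Suppose that*

$$M_j\le D_i^{1/4}M_i\quad\text{for all adjacent }i,j\in S.\tag{5.2}$$

*If $\lambda\ge\max_iu_iD_i^{1/8}$, and in particular if $\lambda\ge\max_iM_i$, then*

$$v(\lambda e_a+u)\gtrsim\sqrt\lambda\sum_{i\in S}u_i\sqrt{\ln D_i/M_i}.$$

*Proof.* By homogeneity we may take $\lambda=1$. Put

$$g_i=\sqrt{\ln D_i/M_i},\qquad F=\sum_iu_ig_i,\qquad a_{ji}=\frac{g_i}{D_ig_j}\quad(i\in N_j\cap S).$$

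Since the graph is undirected,

$$\sum_{j\in S}u_jg_j\sum_ia_{ji}=\sum_{i\in S}\frac{g_i\,u(N_i)}{D_i}\le\frac F8.$$

So the set $S'=\{j\in S:\sum_ia_{ji}\le1\}$ satisfies $\sum_{j\in S'}u_jg_j\ge\frac78F$. Apply Lemma 5.2 to $S'$ with

$$\Delta_i=\frac{g_i}{16\sqrt T},\qquad m_i=\lfloor TM_i\rfloor,\qquad B_i=D_i^{1/8}.$$

For $j\in S'$, define the load $L_j=\sum_{i\in N_j\cap S'}a_{ji}Z_i$, which has mean at most 1. By (5.2) and $D^{-1/4}\ln D\le4/e$,

$$\ln D_j\sum_i(a_{ji}B_i)^2=\sum_i\frac{u_i}{M_j}\Big(\frac{M_j}{M_i}\Big)^2D_i^{-3/4}\ln D_i\le\frac4e\cdot\frac{u(N_j)}{M_j}\le1.$$

Thus each term of $L_j$ is at most 1. By Hoeffding's inequality, $L_j$ with any one fixed term removed exceeds 2 with probability at most $D_j^{-2}$. Moreover, (5.2) gives

$$\sum_{j\in N_i\cap S'}D_j^{-2}=\sum_{j\in N_i\cap S'}\frac{u_j}{M_i}\cdot\frac{M_i}{M_jD_j}\le\frac18.$$

Let $Z_i'=Z_i\mathbf 1\{L_j\le3\text{ for all }j\in N_i\cap S'\}$. The loads with term $i$ removed are independent of $Z_i$, so $\mathbb E^0Z_i'\ge\frac34\cdot\frac78\ge\frac12$. Also, for every $j\in S'$ and every realisation,

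$$\sum_{i\in N_j\cap S'}a_{ji}Z_i'\le3,\tag{5.3}$$

because all these terms vanish when $L_j>3$.

We have $(T-n_i)\mathbf 1\{o_i\le m_i\}\ge T-n_i-o_i/M_i$. Lemma 5.2 therefore gives

$$\sum_{i\in S'}u_i\mathcal R_i\ge\mathbb E^0\sum_{i\in S'}u_i\Delta_iZ_i'\Big(T-n_i-\frac1{M_i}\sum_{j\in N_i}n_j\Big).$$

Consider the coefficient of $-n_j$ inside the expectation.

- For $j=a$ it is zero.
- For $j\in S'$ it is at most $4\Delta_j$, by (5.3) and $u_jB_j\le1$.
- For any other $j$ it is at most $\sum_i\Delta_i$, which is at most 2 for large $T$.

In each case it is at most four times the gap of $j$ in the base instance. Hence

$$4\mathcal R_0+\sum_{i\in S'}u_i\mathcal R_i\ge\frac T2\sum_{i\in S'}u_i\Delta_i\gtrsim F\sqrt T.\qquad∎$$

**Theorem 5.5.** *For every $p$ and every $2\le k\le K$, there is a graph with $\alpha(G)=\chi(\overline G)=k$ on which $v(p)\gtrsim\Psi_k(p)$.*

*Proof.* Number the arms as in Definition 2.1, and join two arms when their indices agree modulo $k$. By (5.1), it suffices to bound $v(e_a+p)$ for each $a$.

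The set $\{1,\dots,k\}\setminus N_a$ is independent and omits only one of the first $k$ arms. Lemma 5.4 with $M_i=8p(i)$ and $\lambda=8$ gives $v(e_a+p)\gtrsim\sum_{i=2}^k\sqrt{p(i)}$.

For the second term, write $p$ as a mixture, with weights $\nu_n$, of the uniform distributions on $\{1,\dots,n\}$. For $n>k$ let $h_n=\nu_n\ln(en/k)$. Then

$$h:=\sum_{n>k}h_n\ge\sum_{i>k}p(i)\ln(ei/k).$$

For each $n>k$ with $\nu_n>0$, let $u^n$ give mass $\nu_n/n$ to each arm of $\{1,\dots,n\}\setminus N_a$. There are at least $n/3$ such arms. Lemma 5.4 applies with $M_i=16\nu_n/k$ and $\lambda_n=8\nu_n+h_n/h$, and gives

$$v(\lambda_ne_a+u^n)\gtrsim\sqrt{\lambda_nkh_n}\ge h_n\sqrt{k/h}.$$

Since $\sum_n\lambda_n\le9$ and $\sum_nu^n\le p$, superadditivity yields $v(e_a+p)\gtrsim\sqrt{kh}$. ∎

**Theorem 5.6.** *Let $\kappa$ be the largest value of $\min\{\alpha(C),\chi(C)\}$ over the connected components $C$ of $G$. For every $p$,*

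$$v(p)\gtrsim\Phi_G(p)/\sqrt{\operatorname{ll}(\kappa)}.$$

*Proof.* Since $v$ is concave, it suffices to show $v(q)\gtrsim\phi_G(q)/\sqrt{\operatorname{ll}(\kappa)}$ for every $q$. Fix an arm $a$. For $i\notin N_a$ put

$$Q_i=q(N_i\setminus N_a),\qquad w_i=q_i/Q_i,\qquad f_i=q_i\sqrt{\ln(e/w_i)/Q_i}.$$

By (F1), $f_i\ge q_is_i(q)$. We will show that

$$\sum_{i\notin N_a}f_i\lesssim\sqrt{\operatorname{ll}(\kappa)}\;v(e_a+q).\tag{5.4}$$

Below, Lemma 5.4 is always applied to a restriction of $q$ to arms outside $N_a$. Let $d_r=8^{2^r}$, and let $J\ge1$ be the least integer with $d_J\ge8\kappa^{16}$. Then $J\lesssim\operatorname{ll}(\kappa)$.

*Arms with $8/w_i<d_J$.* Take $M_i=8Q_i$, so that $D_i=8/w_i$. For $0\le r<J$, level $r$ consists of the arms with $d_r\le D_i<d_r^2$. Adjacent arms of level $r$ satisfy $M_j=D_jq_j<d_r^2M_i$.

Colour each arm of the level by $\lfloor4\log_{d_r}M_i\rfloor$ modulo 9. For adjacent arms these integer parts differ by at most 8, so they are equal when the colours agree. Each colour class therefore satisfies (5.2).

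Apply Lemma 5.4 to the class with the largest sum of $f_i$, using $\lambda_r=1/J+8d_r^{-7/8}$. This choice is valid because $q_iD_i^{1/8}=M_iD_i^{-7/8}\le8d_r^{-7/8}$. Since $\sum_r\lambda_r\le3$, superadditivity shows that these levels contribute $O(\sqrt J\,v(e_a+q))$ to (5.4).

All remaining arms have $w_i\le\kappa^{-16}$. For them we use $\lambda=8$ and $\sqrt{\ln(e/w)}\lesssim w^{-1/16}$.

*Remaining arms in components with $\chi(C)\le\kappa$.* Here $f_i=\sqrt{q_iw_i\ln(e/w_i)}\lesssim\sqrt{q_i}/\kappa$. Some independent set $I$ of these arms carries at least a $1/\kappa$ fraction of their sum of $\sqrt{q_i}$. Lemma 5.4 with $M_i=8q_i$ then gives $\sum f_i\lesssim\sum_{i\in I}\sqrt{q_i}\lesssim v(e_a+q)$.

*Remaining arms in components with $\alpha(C)\le\kappa$.* Let $y_C=q(C\setminus N_a)$. The arms with $Q_i\ge y_Cw_i^{1/4}$ satisfy (5.2) with $M_i=8Q_i$. Together they contribute $O(v(e_a+q))$. Each of the others has

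$$f_i=w_i\sqrt{Q_i\ln(e/w_i)}\lesssim w_i^{17/16}\sqrt{y_C}\le w_i\sqrt{y_C}/\kappa.$$

By (F3), they contribute $O(\sum_C\sqrt{y_C})$. Lemma 5.4, applied to all arms outside $N_a$ with $M_i=8y_C$ for $i\in C$, gives $\sum_C\sqrt{y_C}\lesssim v(e_a+q)$. This proves (5.4).

Now average (5.4) and Lemma 5.3 over $a\sim q$, and use (5.1):

$$\sqrt{\operatorname{ll}(\kappa)}\;v(q)\gtrsim\sum_i(1-q(N_i))\,q_is_i(q)+\sum_i(1-q_i)\,q_i\sqrt{\ln(e/q_i)}.$$

The first sum controls the terms of $\phi_G(q)$ with $q(N_i)\le\frac12$. The other terms have $q_i\le\frac12$ and $s_i(q)\le\sqrt{2\ln(e/q_i)}$, so the second sum controls them. ∎

**Corollary 5.7.** *On bipartite graphs, planar graphs and disjoint unions of cliques, TS-R is optimal among all policies up to a universal constant. This holds for the worst case over priors with any given marginal $p$, at all sufficiently large horizons.*

*Proof.* These graphs have $\kappa\le5$. Combine Theorems 4.4 and 5.6. ∎

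## 6 Conclusion

The best regret bound that can be expressed through the clique cover number $k\ge2$ and the marginal $p$ has order $\Psi_k(p)\sqrt T$. TS-N attains it, with the independence number in place of the clique cover number, on unknown and changing graphs. For an individual graph the governing quantity is $\Phi_G(p)$, which gives the exact order of the worst-case regret of TS-R.

Some questions remain open. We have not determined whether the factor $\operatorname{ll}(K)^2$ and the additive 1 in Theorem 4.3 are necessary, or whether the factor $\sqrt{\operatorname{ll}(\kappa)}$ in Theorem 5.6 is. Our constants are not optimised, so the entropy bounds can be numerically smaller on small problems. Finally, the lower bounds need a horizon that depends on $G$ and $p$. At shorter horizons it can pay to play a poor but informative arm (Kocák and Carpentier 2023), and we have not determined the dependence on the prior in that regime.
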